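# Kalman Filters: Proper learning without conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a Gaussian linear dynamical system by maximum likelihood is a non-convex problem. Known polynomial-time guarantees either need a well-conditioned generating system or return a predictor with more states than requested. We give a polynomial-time algorithm with neither restriction. For any stationary Gaussian process in $\mathbb R^m$ with nonsingular innovations, it returns a filter with $n$ states whose excess log-loss is at most $2(n+m)$ times the best possible, plus $\epsilon$. It uses $\mathrm{poly}(n,m,1/\epsilon)$ observations, drawn in independent windows. This number does not depend on stability, observability or the noise level.

When the data come from a system of order $n$, the algorithm also learns their distribution in total variation by a system of the same order.

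## 1 Introduction

Gaussian linear dynamical systems (LDS) are the basic latent-variable model for time series. They describe the same processes as vector autoregressive-moving-average (ARMA) models, and their optimal predictor is the Kalman filter. One usually picks a hidden dimension $n$ and maximizes the likelihood by expectation–maximization or gradient methods [1, 2], which only seek a local optimum.

Existing theory offers two alternatives. Identification methods return a model of order $n$, but their guarantees require the data to come from a well-conditioned system. Improper methods need less, but they return a long autoregression or a large bank of features. *Can a model with only $n$ states be learned in polynomial time when the system is ill-conditioned, or when there is no such system at all?* We show that it can.

Our main result is an approximation algorithm for the likelihood. Let $\mathrm{OPT}_n$ be the smallest excess log-loss per step of a filter with $n$ states. We compute such a filter with excess log-loss at most $2(n+m)\,\mathrm{OPT}_n+\epsilon$, where $m$ is the output dimension. When $\mathrm{OPT}_n\le 1/4$, the factor can be replaced by $3n+5$. To our knowledge, no polynomial-time algorithm was known to achieve a factor depending only on $n$ and $m$, even for scalar ARMA models.

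We describe a filter by the uncertainty it leaves about the past. This covariance satisfies a rank constraint and a Riccati inequality, and neither is convex. We relax the second by letting the filter observe extra information about the past at a low rate. An invariant-subspace computation then restores the rank. Finally we marginalize out the extra information, which costs at most its rate in log-loss.

**Organization.** Sec. 3 defines the model and the loss. Sec. 4 gives the approximation algorithm for a known process. Sec. 5 extends it to samples and applies it to density estimation. Full proofs are in the appendix.

## 2 Related Work

**Maximum likelihood.** For a correctly specified scalar ARMA model, the limiting likelihood has no spurious local optima [3]. That result gives no running time and does not cover misspecification. Algebraic methods find global optima [4], without a polynomial time bound.

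**System identification.** Gradient descent learns properly from observed white inputs under a condition on the characteristic polynomial [5]. Finite-sample bounds for subspace methods depend on the smallest singular value of a Hankel-type matrix [6, 7]. Lee [8] learns impulse responses at a near-optimal rate in the absence of process noise, but his state-space realization has the same dependence. Bakshi et al. [9] recover parameters in polynomial time when observability and controllability are well-conditioned, and show that parameter recovery needs such conditions. We avoid this obstacle by measuring error in likelihood.

**Improper prediction.** Autoregressions and spectral features compete with ARMA models and state-space filters in many settings [10–15]. These methods do not return a model of the comparator's order.

**Model reduction.** Balanced stochastic truncation has an error bound in terms of canonical correlations [16], which does not compare it with the best likelihood. Unweighted $H_2$ reduction is also a different problem. Prediction error is weighted by the spectral density, and dropping that weight can cost its entire dynamic range.

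Several of our tools are classical. Reduced-order filtering has rank-constrained matrix-inequality formulations [17], and the trace is a standard surrogate for rank [18]. Semidefinite programs that charge for the information in a designed observation appear in sequential rate-distortion theory [19]. Our Lemma 4.4 is a finite-dimensional relative of the Adamjan–Arov–Krein theorem and Glover's construction [20, 21]. Lemma 4.5 uses the variational bound behind EM [22]. The new steps are the relaxation of the Riccati inequality and the bound on the information it consumes.

## 3 Preliminaries

### 3.1 Linear dynamical systems

A stationary Gaussian LDS of order $n$ has centered stationary Gaussian states $h_t\in\mathbb R^n$ and outputs $y_t\in\mathbb R^m$ with

$$h_{t+1}=\mathsf A h_t+w_t,\qquad y_t=\mathsf C h_t+v_t. \tag{1}$$

The noise $(w_t,v_t)\sim N(0,Q)$ is independent of $h_t$ and of all earlier variables. The covariance $Q\succeq0$ is arbitrary, so $w_t$ and $v_t$ may be correlated. Proper learning refers to this class. Throughout, $n,m\ge1$, and "order $n$" allows fewer states.

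**Assumptions.** The data process $y$ is centered, stationary and Gaussian, but need not have the form (1). Its innovation covariance $\Sigma_\infty=\mathrm{Cov}(y_t\mid y_{t-1},y_{t-2},\dots)$ is nonsingular, which makes the optimal log-loss finite. We write $P_T$ for the law of $T$ consecutive outputs.

**Computation.** We count real arithmetic operations, and treat symmetric eigenvalue and Schur decompositions as primitives. Semidefinite programs are solved by the ellipsoid method, for which we exhibit interior points.

### 3.2 Filters and log-loss

A *filter* $W=(A,B,C)$ of order $n$ has state $s_t\in\mathbb R^n$, spectral radius $\rho(A)<1$, and

$$s_{t+1}=As_t+By_t,\qquad \hat y_t=Cs_t .$$

It is run in steady state. Define

$$\ell_y(W)=\tfrac12\log\det\mathrm{Cov}(y_t-\hat y_t),\qquad \ell_y^*=\tfrac12\log\det\Sigma_\infty,$$

$$D_y(W)=\ell_y(W)-\ell_y^*,\qquad \mathrm{OPT}_n(y)=\inf_{W\text{ of order }n}D_y(W).$$

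The excess log-loss $D_y(W)$ is the expected Kullback–Leibler divergence from the true conditional law of $y_t$ to $N(\hat y_t,V)$, minimized over $V$.

**Relation to likelihood.** Let $\hat P$ be a system (1) with $\rho(\mathsf A)<1$ and $Q\succ0$. Its Kalman gains converge to those of a filter $W$ of order $n$ [23]. The chain rule then gives

$$D_y(W)\le\lim_{T\to\infty}\tfrac1T\,\mathrm{KL}(P_T\,\|\,\hat P_T). \tag{2}$$

So $\mathrm{OPT}_n$ is a lower bound on the divergence rate of every such model.

**Schur complements.** For $Y,Y'\succ0$ we often use

$$F\,Y'^{-1}F^\top\preceq Y^{-1}\iff F^\top YF\preceq Y', \tag{3}$$

and the same equivalence with strict inequalities.

## 4 Approximating the likelihood without local search

In this section the process is known, and is given in innovation form with a possibly large state $X_t\in\mathbb R^d$:

$$X_{t+1}=FX_t+Ky_t,\qquad y_t=RX_t+e_t. \tag{4}$$

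Here $\rho(F)<1$, $\mathrm{Cov}(X_t)=I$, and $e_t\sim N(0,I)$ is independent of the past. The two identity covariances are normalizations, which change neither $D_y$ nor any divergence. Put $E_0=\sum_{t\ge0}F^t(F^t)^\top$ and $\kappa=1+\|R\|^2+\|E_0\|$.

**Theorem 4.1.** *Given (4), an order $n$ and $\epsilon\in(0,1]$, Algorithm 1 runs in time $\mathrm{poly}(d,n,m,\log\kappa,\log(1/\epsilon))$. It returns a stationary Gaussian LDS $\hat P$ of order $n$, with $\rho(\mathsf A)<1$ and $Q\succ0$, such that for every $T\ge1$,*

$$\tfrac1T\,\mathrm{KL}(P_T\,\|\,\hat P_T)\le 2(n+m)\,\mathrm{OPT}_n+\epsilon .$$

*If $\mathrm{OPT}_n\le1/3$, the factor $2(n+m)$ can be replaced by $3n+5$.*

The four lemmas below and the theorem are proved in Appendix A.

### 4.1 A convex relaxation

For a filter with state $s_t$, let $E=\mathrm{Cov}(X_t\mid s_t)$. Then $I-E$ has rank at most $n$. Observing $y_t$ lowers this covariance by

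$$G=ER^\top(I+RER^\top)^{-1}RE .$$

A filter that predicts well learns little from $y_t$, so $G$ is small compared with $E$. We keep this consequence and discard the formula for $G$.

For $\tau>0$, $\theta=\tau/(1+\tau)$ and a slack $\gamma\in(0,1/4]$, consider symmetric matrices $E,G$ with

$$\begin{aligned}
&0\prec E\preceq I, && \mathrm{tr}(I-E)\le n+\gamma,\\
&F(E-G)F^\top\preceq E, && \mathrm{tr}(RER^\top)\le\tau,\\
&0\preceq G\preceq\theta E, && \mathrm{tr}\,G\le\min(\tau,m\theta).
\end{aligned} \tag{5}$$

**Lemma 4.2.** *If $\log(1+\tau)>2\,\mathrm{OPT}_n$ and $\tau\ge\gamma$, then the feasible set of (5) contains a ball of radius $(\gamma/(dm\kappa))^{O(1)}$.*

### 4.2 Certificates

**Definition.** A *certificate* is a pair of symmetric matrices $(Y,H)$ with

$$Y\succ0,\qquad H\succ R^\top R,\qquad F^\top YF\prec Y+H .$$

Its *index* is the number of eigenvalues of $Y$ that are at least $1$. Its *cost* is $\frac12\log\det(I+Y^{-1}H)$.

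One can read $Y$ as the precision with which a memory knows $X_t$, and $H$ as the precision it gains in one step. The output $y_t$ supplies $R^\top R$, and the rest of $H$ is extra information. A real memory has $Y\succeq I$, but a certificate need not.

**Lemma 4.3.** *A solution of (5) yields a certificate of index at most $n$ and cost at most*

$$\frac{(n+m)\log(1+\tau)}{1-2\gamma}+\gamma .$$

*If $\tau\le1$, the cost is also at most $(n+\frac32)\tau/(1-2\gamma)+\gamma$.*

The proof inflates $E$ by a factor of about $n+1$, which leaves at most $n$ eigenvalues below $1$. The extra information is governed by $\mathrm{tr}(E^{-1}G)$, which is not a convex function of $(E,G)$. The constraints of (5) nevertheless bound it by $\mathrm{tr}\,G+\theta\,\mathrm{tr}(I-E)$.

### 4.3 From a certificate to a model

Deleting the negative eigenvalues of $Y-I$ can violate the certificate inequality. The next lemma removes them along an invariant subspace instead.

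**Lemma 4.4.** *Let $Z$ be symmetric with at most $n$ nonnegative eigenvalues, let $N\succ0$, and suppose $F^\top ZF\prec Z+N$. Then one can compute $U\in\mathbb R^{k\times d}$ with $k\le n$ such that*

$$U^\top U\succeq Z,\qquad F^\top U^\top UF\prec U^\top U+N .$$

**Lemma 4.5.** *From a certificate of index at most $n$ and cost $c_0$, one can compute a stationary Gaussian LDS $\hat P$ of order $n$, with $\rho(\mathsf A)<1$ and $Q\succ0$, such that $\mathrm{KL}(P_T\|\hat P_T)\le Tc_0$ for all $T$.*

For the second lemma we build a noisy memory $x_t\in\mathbb R^k$ that has access to the extra information. The model is the linear regression of $(x_{t+1},y_t)$ on $x_t$, with $x_t$ then treated as hidden.

> **Algorithm 1: Approximate maximum likelihood**
>
> Input: the process (4), an order $n$ and a slack $\gamma$.
> 1. Bisect over $\log(1+\tau)\in\{\gamma,2\gamma,\dots\}$ to find a solution of (5).
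> 2. Form the certificate $(Y,H)$ in (7).
> 3. Apply Lemma 4.4 to $Z=Y-I$ and $N=I+H-F^\top F$.
> 4. Return the regression model of Lemma 4.5.

## 5 Estimation from samples

Samples only reveal finitely many autocovariances, while a filter may have arbitrarily long memory. Two lemmas close this gap. Both hold for every data process, and neither depends on the norms of the filter's matrices. The proofs for this section are in Appendix B.

**Lemma 5.1.** *For every filter $W$ of order $n$ and $\lambda\in(0,1)$, there is a filter $W'$ of order $n$ with spectral radius at most $\lambda$ and*

$$\ell_y(W')\le\ell_y(W)+n\log(1/\lambda).$$

*It can be computed from $W$ and its residual covariance.*

The construction is the minimum-energy observer with a prescribed stability margin, which reflects the slow eigenvalues inward (cf. [23]).

**Lemma 5.2.** *Let $y,y'$ have covariance matrices $\Sigma,\Sigma'$ on windows of length $nj+1$, with $e^{-\eta}\Sigma\preceq\Sigma'\preceq e^{\eta}\Sigma$. Every filter of order $n$ with spectral radius at most $\lambda$ satisfies*

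$$|\ell_y(W)-\ell_{y'}(W)|\le\frac{m\eta}2+mn\log\frac{1+\lambda^j}{1-\lambda^j}.$$

Here we use the correspondence between LDS and ARMA models, in the form given by Hsu, Hardt and Hardt [24]: the characteristic polynomial, applied as a lag polynomial, eliminates the state. We apply a multiple of it that is nearly $1$ on the unit circle, a device also used in [5].

Given $\epsilon\in(0,1]$, set

$$\zeta=\frac{\epsilon}{32(n+m)},\quad \eta=\frac\zeta m,\quad \lambda=e^{-\zeta/n},\quad j=\Big\lceil\frac n\zeta\log\frac{6mn}\zeta\Big\rceil,\quad L=nj .$$

> **Algorithm 2: Proper learning from windows**
>
> Input: independent windows of length $L+1$, an order $n$ and an accuracy $\epsilon$.
> 1. Compute the empirical covariance $\hat\Sigma$ of the windows.
> 2. Find a symmetric block Toeplitz $\Sigma'$ with $e^{-\eta/2}\hat\Sigma\preceq\Sigma'\preceq e^{\eta/2}\hat\Sigma$.
> 3. Let $y'$ be the Gaussian AR($L$) process with window covariance $\Sigma'$.
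> 4. Run Algorithm 1 on $y'$ with accuracy $\zeta$, obtaining $\hat P$.
> 5. Apply Lemma 5.1 under $y'$ to the steady-state Kalman filter of $\hat P$, obtaining $\hat W$.
> 6. Return $\hat P$ and $\hat W$.

**Theorem 5.3.** *Let $y$ be any centered stationary Gaussian process with $\Sigma_\infty\succ0$. Given*

$$O\!\left(\frac{m^2(n+m)^2\,(mL+\log(1/\delta))}{\epsilon^2}\right)$$

*independent windows of length $L+1=\tilde O(n^2(n+m)/\epsilon)$, with probability at least $1-\delta$, Algorithm 2 returns a filter $\hat W$ of order $n$ with*

$$D_y(\hat W)\le2(n+m)\,\mathrm{OPT}_n(y)+\epsilon .$$

*If $\mathrm{OPT}_n(y)\le1/4$, the factor can be replaced by $3n+5$.*

**Time complexity.** The running time is polynomial in the number of observations and in the logarithm of the condition number of $\hat\Sigma$. For rational data, that logarithm is polynomial in the input length.

### 5.1 Application to density estimation

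**Corollary 5.4.** *Let $y$ be generated by any stationary Gaussian LDS of order $n$ with $\Sigma_\infty\succ0$. For every $T$, Algorithm 2 with accuracy $\epsilon^2/(2T)$ uses $\mathrm{poly}(n,m,T,1/\epsilon,\log(1/\delta))$ observations. With probability at least $1-\delta$, it returns a stationary Gaussian LDS $\hat P$ of order $n$ with*

$$d_{\mathrm{TV}}(P_T,\hat P_T)\le\epsilon .$$

The generating system may have eigenvalues on the unit circle, and so may its Kalman filter. Its observability matrix may be arbitrarily ill-conditioned.

One trajectory cannot replace the independent windows at this level of generality. If $y_t=h+v_t$ for a constant Gaussian $h$, then one trajectory reveals only a single draw of $h$, which does not determine its variance.

## 6 Conclusion

Stationary Gaussian linear dynamical systems with nonsingular innovations are properly learnable in polynomial time, with no conditioning assumptions. Under misspecification, the excess log-loss can be approximated within a factor linear in the dimensions.

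We do not know whether a constant factor is achievable. We have not optimized the sample bound or tested the algorithm numerically, and the analysis does not cover nonstationary systems.

## A Proofs for the approximation theorem

### A.1 Feasibility of the relaxation

*Proof of Lemma 4.2.* Choose a filter $W$ of order $n$ with $2D_y(W)\le\log(1+\tau)$, and let $E=\mathrm{Cov}(X_t\mid s_t)$. Then $0\preceq E\preceq I$ and $I-E$ has rank at most $n$, so $\mathrm{tr}(I-E)\le n$.

We have $\mathrm{Cov}(y_t\mid s_t)=I+RER^\top\preceq\mathrm{Cov}(y_t-\hat y_t)$ and $\Sigma_\infty=I$. If $\mu_1,\dots,\mu_m$ are the eigenvalues of $RER^\top$, it follows that

$$1+\sum_i\mu_i\le\prod_i(1+\mu_i)\le1+\tau .$$

Let $G=E^{1/2}\Gamma E^{1/2}$, where $\Gamma=E^{1/2}R^\top(I+RER^\top)^{-1}RE^{1/2}$. The nonzero eigenvalues of $\Gamma$ are the nonzero values of $\mu_i/(1+\mu_i)$, each at most $\theta$. Hence

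$$0\preceq G\preceq\theta E,\qquad \mathrm{tr}\,G\le\mathrm{tr}\,\Gamma\le\min(\tau,m\theta).$$

Gaussian conditioning gives $\mathrm{Cov}(X_t\mid s_t,y_t)=E-G$. Since $s_{t+1}$ is a function of $(s_t,y_t)$,

$$E=\mathrm{Cov}(X_{t+1}\mid s_{t+1})\succeq\mathrm{Cov}(X_{t+1}\mid s_t,y_t)=F(E-G)F^\top .$$

Thus $(E,G)$ satisfies all of (5), except that $E$ may be singular.

To move into the interior, put $b=\theta/(2(d+m)\kappa^2)$ and $(E_1,G_1)=(bE_0,\,b\theta I/2)$. We have $I\preceq E_0\preceq\kappa I$ and $E_0-FE_0F^\top=I$. So $(E_1,G_1)$ satisfies every constraint other than the bound on $\mathrm{tr}(I-E)$, with margin at least $b\theta/2$.

For $a=\gamma/(2d)$, the point $(1-a)(E,G)+a(E_1,G_1)$ satisfies all constraints with margin at least $ab\theta/2$. Since $\|F\|^2,\|R\|^2\le\kappa$, a ball of the stated radius around it is feasible. ∎

The same conditioning argument, applied to the filter with no states, gives $F(I+R^\top R)^{-1}F^\top\preceq I$. By (3),

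$$F^\top F\preceq I+R^\top R. \tag{6}$$

### A.2 The cost of the extra information

*Proof of Lemma 4.3.* Note that $E-G\succeq(1-\theta)E\succ0$. Put $c=(n+1)/(1-2\gamma)$ and

$$Y=(cE)^{-1},\qquad H=R^\top R+\frac{(E-G)^{-1}-E^{-1}}c+\frac\gamma d\,Y. \tag{7}$$

Then $H\succ R^\top R$. By (3) and (5),

$$F^\top YF\preceq c^{-1}(E-G)^{-1}\prec Y+H ,$$

so $(Y,H)$ is a certificate.

**Index.** If $E$ had $n+1$ eigenvalues at most $1/c$, then $\mathrm{tr}(I-E)\ge(n+1)(1-1/c)=n+2\gamma$. This contradicts (5), so the index is at most $n$.

**Cost.** For $M_1,M_2\succeq0$ we have $\det(I+M_1+M_2)\le\det(I+M_1)\det(I+M_2)$. Applying this to the three terms of $Y^{-1/2}HY^{-1/2}$ gives

$$\log\det(I+Y^{-1}H)\le\log\det(I+cRER^\top)+\log\frac{\det E}{\det(E-G)}+\gamma. \tag{8}$$

Write $u=\log(1+\tau)$. By concavity, the first term is at most

$$m\log(1+c\tau/m)\le\max(c,m)\,u .$$

For the second term, let $g_1,\dots,g_d\in[0,\theta]$ be the eigenvalues of $E^{-1}G$. Since $E^{-1}-I\succeq0$ and $G\preceq\theta E$,

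$$\sum_ig_i=\mathrm{tr}\,G+\mathrm{tr}\big((E^{-1}-I)G\big)\le\mathrm{tr}\,G+\theta\,\mathrm{tr}(I-E)\le\min(\tau,m\theta)+\theta(n+\gamma).$$

By convexity, $-\log(1-g)\le gu/\theta$ on $[0,\theta]$. Therefore

$$\log\frac{\det E}{\det(E-G)}=-\sum_i\log(1-g_i)\le\big(n+\gamma+\min(1+\tau,m)\big)\,u .$$

Both $\max(c,m)$ and $n+\gamma+m$ are at most $(n+m)/(1-2\gamma)$, which proves the first bound. If $\tau\le1$, the two terms in (8) are at most $c\tau$ and $(n+\gamma+2)\tau$, which proves the second. ∎

### A.3 Rounding along an invariant subspace

*Proof of Lemma 4.4.* Adding a sufficiently small positive multiple of $I$ to $Z$ preserves the hypotheses. We may therefore assume that $Z$ is invertible, with $k\le n$ positive eigenvalues. Put $\Lambda=Z^{-1}$.

**Step 1: a modified transition matrix.** Consider the symmetric matrix

$$\begin{pmatrix}\Lambda&0&F\\0&-\Lambda&-I\\F^\top&-I&N\end{pmatrix}.$$

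Its leading block $\mathrm{diag}(\Lambda,-\Lambda)$ has $d$ positive eigenvalues. The Schur complement of that block is $N+Z-F^\top ZF\succ0$. So the whole matrix has $2d$ positive eigenvalues.

Since $N\succ0$, the Schur complement of $N$ has exactly $d$ positive eigenvalues. It is the quadratic form

$$q(a,b)=a^\top\Lambda a-b^\top\Lambda b-(F^\top a-b)^\top N^{-1}(F^\top a-b).$$

Take a basis $\binom{S_1}{S_2}$ of its positive eigenspace, with $d\times d$ blocks. Adding a small multiple of $I$ to $S_1$ makes $S_1$ invertible and keeps $q$ positive definite on the span. That span is the graph $b=M^\top a$, where $M^\top=S_2S_1^{-1}$. Thus

$$\Lambda\succ M\Lambda M^\top+(F-M)N^{-1}(F-M)^\top. \tag{9}$$

**Step 2: its stable subspace.** By (9), the form $a^*\Lambda a$ strictly decreases when a nonzero $a$ is replaced by $M^\top a$. Hence $M$ has no eigenvalue on the unit circle.

On the stable subspace of $M^\top$, forward orbits tend to zero, so $\Lambda$ is positive definite there. On the unstable subspace, backward orbits tend to zero, so $\Lambda$ is negative definite there. The two dimensions sum to $d$, so the stable subspace has dimension $k$.

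Let the rows of $V\in\mathbb R^{k\times d}$ be a basis of the stable subspace. Then $VM=M_sV$ for some $M_s$, and $\Lambda_s=V\Lambda V^\top\succ0$. Define $U=\Lambda_s^{-1/2}V$. If $k=0$, the matrix $U$ is empty and both conclusions are immediate.

**Step 3: the two inequalities.** Write any $\xi\in\mathbb R^d$ as $\Lambda V^\top a+\xi_0$ with $V\xi_0=0$. Then

$$\xi^\top Z\xi=a^\top\Lambda_sa+\xi_0^\top Z\xi_0,\qquad \|U\xi\|^2=a^\top\Lambda_sa .$$

The first summand accounts for all $k$ positive eigenvalues of $Z$. So $Z$ is negative definite on $\ker V$, and $U^\top U\succeq Z$.

Next put $B_s=V(F-M)$, so that $VF=M_sV+B_s$. Multiplying (9) by $V$ and $V^\top$ gives

$$\Lambda_s\succ M_s\Lambda_sM_s^\top+B_sN^{-1}B_s^\top .$$

Equivalently, $\Lambda_s^{-1/2}\,[\,M_s\Lambda_s^{1/2},\ B_sN^{-1/2}\,]$ has norm less than $1$. This matrix sends $(U\xi,N^{1/2}\xi)$ to $UF\xi$. Therefore $\|UF\xi\|^2<\|U\xi\|^2+\xi^\top N\xi$ for all $\xi\ne0$. ∎

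### A.4 Marginalizing the extra information

*Proof of Lemma 4.5.* Put $Z=Y-I$ and $N=I+H-F^\top F$. By (6), $N\succ0$. The certificate inequality says that $F^\top ZF\prec Z+N$.

By Lemma 4.4, $(I+U^\top U,H)$ is a certificate and $I+U^\top U\succeq Y$, so its cost is at most $c_0$. From now on let $Y=I+U^\top U$.

**A stationary noisy memory.** We construct $x_t\in\mathbb R^k$, jointly Gaussian with the process, such that

$$\mathrm{Cov}(x_t,X_t)=U,\qquad \mathrm{Cov}(x_t)=I+UU^\top. \tag{10}$$

All added noises are independent of each other and of $y$. Start from $x_0=UX_0+N(0,I)$.

Suppose that (10) holds at time $t$, so that $\mathrm{Cov}(X_t\mid x_t)=Y^{-1}$. Draw the extra observation

$$o_t=(H-R^\top R)^{1/2}X_t+N(0,I).$$

Then $\mathrm{Cov}(X_t\mid x_t,y_t,o_t)=(Y+H)^{-1}$. Let $\bar X_{t+1}=\mathbb E[X_{t+1}\mid x_t,y_t,o_t]$. By (4) and (3), its covariance is

$$\Pi=I-F(Y+H)^{-1}F^\top\succ I-Y^{-1}=U^\top(I+UU^\top)^{-1}U .$$

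Taking Schur complements shows that $\Omega=I+UU^\top-U\Pi^{-1}U^\top\succ0$. Set

$$x_{t+1}=U\Pi^{-1}\bar X_{t+1}+N(0,\Omega).$$

Since $\mathrm{Cov}(\bar X_{t+1},X_{t+1})=\Pi$, equation (10) holds at time $t+1$. In particular, the law of $(x_t,y_t,x_{t+1})$ does not depend on $t$.

**The model.** Write the conditional law of $(x_{t+1},y_t)$ given $x_t$ as

$$N\big((\mathsf Ax_t,\mathsf Cx_t),\,Q\big).$$

We have $Q\succ0$, because $e_t$ and the noise in $x_{t+1}$ are independent and nonsingular. Let $\hat P$ be the system (1) with these parameters and initial state $N(0,I+UU^\top)$. It is stationary by (10). The identity $\mathrm{Cov}(x_t)=\mathsf A\,\mathrm{Cov}(x_t)\mathsf A^\top+Q_{11}$, with $Q_{11}\succ0$, gives $\rho(\mathsf A)<1$.

**The divergence.** Compare the law of $(x_0,y_0,\dots,y_{T-1},x_T)$ constructed above with the joint law of states and outputs under $\hat P$. Write $\mathcal I$ for mutual information. Data processing and the chain rule give

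$$\mathrm{KL}(P_T\|\hat P_T)\le\sum_{t=0}^{T-1}\mathcal I\big(y_t,x_{t+1}\,;\,x_{0:t-1},y_{0:t-1}\mid x_t\big).$$

Given $(X_t,x_t)$, the pair $(y_t,x_{t+1})$ is independent of the earlier variables. Also, $x_{t+1}$ is a function of $(x_t,y_t,o_t)$ and fresh noise. Each summand is therefore at most

$$\mathcal I(y_t,x_{t+1};X_t\mid x_t)\le\mathcal I(y_t,o_t;X_t\mid x_t)=\tfrac12\log\frac{\det(Y+H)}{\det Y}\le c_0 . \qquad ∎$$

### A.5 Proof of Theorem 4.1

The filter with no states shows that $2\,\mathrm{OPT}_n\le m\log\kappa$. Bisect over the multiples $u=\log(1+\tau)$ of $\gamma$ in $(0,\,m\log\kappa+2\gamma]$.

The feasible set of (5) is bounded, since $0\preceq G\preceq E\preceq I$. By Lemma 4.2, the ellipsoid method finds a feasible point whenever $u>2\,\mathrm{OPT}_n$, in time $\mathrm{poly}(d,m,\log(\kappa/\gamma))$. Bisection ends at a success $u$ such that either $u=\gamma$ or the search at $u-\gamma$ failed. In both cases $u\le2\,\mathrm{OPT}_n+\gamma$.

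By Lemma 4.3, the resulting certificate has cost at most

$$2(n+m)\,\mathrm{OPT}_n+O\big(\gamma(n+m)\,m\,(1+\log\kappa)\big).$$

If $\mathrm{OPT}_n\le1/3$ and $\gamma\le1/50$, then $\tau\le1$ and $\tau\le3\,\mathrm{OPT}_n+2\gamma$. The second bound of Lemma 4.3 then gives cost at most $(3n+5)\,\mathrm{OPT}_n+O(n\gamma)$.

Choose $\gamma$ so that both error terms are at most $\epsilon$, and apply Lemma 4.5. The steps after the bisection use a constant number of matrix decompositions. ∎

## B Proofs for estimation from samples

### B.1 Shortening the memory of a filter

*Proof of Lemma 5.1.* Let $r_t=y_t-\hat y_t$. A linear change of output coordinates preserves differences of losses, so assume $\mathrm{Cov}(r_t)=I$. Removing unobservable states, assume that $(A,C)$ is observable.

Let $\mathcal S$ be the real invariant subspace of $A$ for the eigenvalues of modulus greater than $\lambda$. If $\mathcal S=\{0\}$, take $W'=W$. Otherwise put $A_1=\lambda^{-1}A|_{\mathcal S}$ and $C_1=C|_{\mathcal S}$.

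The series $\sum_{t\ge1}(A_1^{-t})^\top C_1^\top C_1A_1^{-t}$ converges, and it is positive definite by observability. Choose coordinates on $\mathcal S$ in which it equals $I$. Then $A_1^\top A_1=I+C_1^\top C_1$. Since $\rho(A)<1$, the matrix $S=I+C_1C_1^\top$ satisfies

$$\det S=(\det A_1)^2\le\lambda^{-2n}.$$

Let $J=\lambda A_1^{-\top}C_1^\top$, viewed as a map into $\mathcal S$, and define

$$W'=(A-JC,\ B+J,\ C).$$

On $\mathcal S$, the matrix $A-JC$ equals $\lambda A_1^{-\top}$, which has spectral radius less than $\lambda$. On the quotient by $\mathcal S$ it agrees with $A$. So $W'$ has spectral radius at most $\lambda$.

The state difference $\Delta_t=s'_t-s_t$ obeys $\Delta_{t+1}=(A-JC)\Delta_t+Jr_t$, so it lies in $\mathcal S$. The new residual is $r'_t=r_t-C_1\Delta_t$. Together,

$$\begin{pmatrix}\lambda^{-1}\Delta_{t+1}\\S^{-1/2}r'_t\end{pmatrix}=\begin{pmatrix}A_1^{-\top}&A_1^{-\top}C_1^\top\\-S^{-1/2}C_1&S^{-1/2}\end{pmatrix}\begin{pmatrix}\Delta_t\\r_t\end{pmatrix}.$$

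This square matrix has orthonormal rows, so it preserves norms. Taking expectations and using stationarity,

$$\mathrm{tr}\big(S^{-1}\mathrm{Cov}(r'_t)\big)=m-(\lambda^{-2}-1)\,\mathbb E\|\Delta_t\|^2\le m .$$

By the arithmetic–geometric mean inequality, $\det\mathrm{Cov}(r'_t)\le\det S\le\lambda^{-2n}$. ∎

### B.2 Eliminating the state

*Proof of Lemma 5.2.* With $z$ standing for the lag operator, the residual is $\Psi(z)y_t$, where

$$\Psi(z)=I-zC(I-zA)^{-1}B .$$

By the adjugate formula, $\det(I-zA)\Psi(z)$ is a matrix polynomial of degree at most $n$. Put

$$p(z)=\det(I-z^jA^j)=\det(I-zA)\,\det(I+zA+\dots+z^{j-1}A^{j-1}).$$

Then $p\Psi$ is a matrix polynomial of degree at most $nj$. The covariance of $p(z)\Psi(z)y_t$ is thus determined by $\Sigma$. It changes by a factor of at most $e^{\eta}$ in the semidefinite order when $y$ is replaced by $y'$.

If $\mu$ is the spectral measure of $y$, this covariance equals $\int|p|^2\,\Psi\,d\mu\,\Psi^*$. The residual covariance equals $\int\Psi\,d\mu\,\Psi^*$. The same formulas hold for $y'$. On the unit circle,

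$$(1-\lambda^j)^n\le|p|\le(1+\lambda^j)^n .$$

Combining these comparisons and taking $\frac12\log\det$ proves the lemma. ∎

### B.3 Proof of Theorem 5.3

Let $\Sigma$ be the true window covariance, which is positive definite because $\Sigma_\infty\succ0$. For a Gaussian in dimension $k$, an empirical covariance from $O((k+\log(1/\delta))/\eta^2)$ samples satisfies

$$e^{-\eta/4}\Sigma\preceq\hat\Sigma\preceq e^{\eta/4}\Sigma$$

with probability at least $1-\delta$ [25, Sec. 4.7]. Condition on this event, with $k=m(L+1)$. Then $\Sigma$ is feasible in step 2 with margin $\Omega(\eta\,\lambda_{\min}(\hat\Sigma))$, and the solution obeys $e^{-\eta}\Sigma\preceq\Sigma'\preceq e^\eta\Sigma$.

A positive definite block Toeplitz matrix with $L+1$ blocks per side is the window covariance of a stationary AR($L$) process, given by the Yule–Walker equations [26]. Taking the last $L$ outputs as the state and normalizing puts $y'$ in the form (4), with $d=mL$ and $F^L=0$. Both $\|R\|^2$ and every $\|F^t\|^2$ are at most the condition number of $\Sigma'$. So $\kappa\le(L+2)\,\mathrm{cond}(\Sigma')$, which gives the running time.

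By the choice of parameters, the error terms in Lemmas 5.1 and 5.2 are each at most $\zeta$.

Put $b=\ell_y^*-\ell_{y'}^*$. The innovation covariance of $y'$ is a Schur complement of $\Sigma'$. Schur complements are monotone, so it dominates

$$e^{-\eta}\,\mathrm{Cov}(y_t\mid y_{t-L:t-1})\succeq e^{-\eta}\Sigma_\infty .$$

Hence $b\le m\eta/2\le\zeta$.

Take any filter of order $n$, apply Lemma 5.1 under $y$, and then apply Lemma 5.2. Taking the infimum over filters gives

$$\mathrm{OPT}_n(y')\le\mathrm{OPT}_n(y)+b+2\zeta. \tag{11}$$

Let $\alpha=2(n+m)$. If $\mathrm{OPT}_n(y)\le1/4$, then (11) gives $\mathrm{OPT}_n(y')\le1/3$, and we may instead take $\alpha=3n+5$. In both cases $4\le\alpha\le4(n+m)$.

By Theorem 4.1 and (2), the Kalman filter $W_0$ of $\hat P$ satisfies $D_{y'}(W_0)\le\alpha\,\mathrm{OPT}_n(y')+\zeta$. Lemma 5.1 under $y'$, followed by Lemma 5.2, gives $\ell_y(\hat W)\le\ell_{y'}(W_0)+2\zeta$. Therefore

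$$\begin{aligned}
D_y(\hat W)&\le\alpha\,\mathrm{OPT}_n(y')+3\zeta-b\\
&\le\alpha\,\mathrm{OPT}_n(y)+(\alpha-1)b+(2\alpha+3)\zeta\\
&\le\alpha\,\mathrm{OPT}_n(y)+4\alpha\zeta .
\end{aligned}$$

Finally, $4\alpha\zeta\le\epsilon$. ∎

### B.4 The realizable case as a corollary

The exact Kalman filter need not be stable, so we first check that stable filters approach its loss.

**Lemma B.1.** *If $y$ is generated by (1) and $\Sigma_\infty\succ0$, then $\mathrm{OPT}_n(y)=0$.*

*Proof.* Restrict the state to its support, which is invariant under $\mathsf A$, and remove the unobservable states. Then $(\mathsf A,\mathsf C)$ is observable and $\mathrm{Cov}(h_t)\succ0$. Stationarity now implies $\rho(\mathsf A)\le1$.

Put $\Xi(z)=[\,\mathsf C(zI-\mathsf A)^{-1},\ I\,]$. For $\nu>0$, consider the filtering problem with noise covariance $Q+\nu I$. It has a stabilizing steady-state gain $K_\nu$ and innovation covariance $V_\nu$, which satisfy the factorization [23]

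$$\Xi\,(Q+\nu I)\,\Xi^*=\Phi_\nu V_\nu\Phi_\nu^*,\qquad \Phi_\nu(z)=I+\mathsf C(zI-\mathsf A)^{-1}K_\nu ,$$

almost everywhere on the unit circle. We have

$$\det\Phi_\nu(z)=\frac{\det(zI-\mathsf A+K_\nu\mathsf C)}{\det(zI-\mathsf A)},$$

a ratio of monic polynomials with roots in the closed unit disk. By Jensen's formula, $\log|\det\Phi_\nu|$ has mean zero on the circle. Monotone convergence then gives, as $\nu\downarrow0$,

$$\log\det V_\nu=\int\log\det\big(\Xi(Q+\nu I)\Xi^*\big)\ \longrightarrow\ \int\log\det(\Xi Q\Xi^*)=\log\det\Sigma_\infty .$$

The integrals are averages over the circle. The last equality is the Kolmogorov–Szegő formula [27], since $\Xi Q\Xi^*$ is the density of the absolutely continuous part of the spectral measure of $y$.

The residual of the filter $(\mathsf A-K_\nu\mathsf C,\,K_\nu,\,\mathsf C)$ is a stable linear function of the noise $(w,v)$. Under the smaller covariance $Q$, its covariance is at most $V_\nu$. So its excess log-loss tends to zero. ∎

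*Proof of Corollary 5.4.* Let $\epsilon'=\epsilon^2/(2T)$ be the accuracy passed to Algorithm 2. Then $L\ge1/\zeta\ge T$. Let $P'$ denote the law of $y'$.

Lemma B.1 and (11) give $\mathrm{OPT}_n(y')\le3\zeta$. By Theorem 4.1,

$$\mathrm{KL}(P'_T\|\hat P_T)\le T\,(6(n+m)+1)\,\zeta\le T\epsilon' .$$

The covariances of $P_T$ and $P'_T$ agree within a factor $e^{\eta}$, so

$$\mathrm{KL}(P_T\|P'_T)\le mT\eta^2/2\le T\epsilon' .$$

Pinsker's inequality and the triangle inequality give $d_{\mathrm{TV}}(P_T,\hat P_T)\le2\sqrt{T\epsilon'/2}=\epsilon$. ∎
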